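\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\e}{\varepsilon}
\newcommand{\pf}{\par\smallskip\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{A Short Proof of a Converse Lyapunov Theorem for Switching Jump
Diffusions with Rates Continuous at the Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Yin stated that an exponentially $p$-stable regime-switching jump
diffusion has, near its equilibrium, a Lyapunov function of order $|x|^p$
with matching bounds on two derivatives. We give a short proof for every
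$p>0$ that does not differentiate the nonlinear system with respect to its
initial data. The jumps have finite intensity, the coefficients are
Lipschitz and differentiable at the equilibrium, and the switching rates
are bounded and continuous at the equilibrium. This continuity is missing
from the original statement, and an example shows that the statement is
false without it. The Lyapunov function is given by an explicit formula in
terms of the linearized system. It is $C^2$ away from the equilibrium, and
$C^2$ everywhere when $p\ge2$.

\medskip\noindent{\bf Key Words.} state-dependent switching, jump
diffusion, exponential $p$-stability, converse Lyapunov theorem,
linearization.

\medskip\noindent{\bf Brief Title.} A Converse Lyapunov Theorem by
Linearization
\end{abstract}

\section{Introduction}

Systems in networked control and finance are often subject to continuous
noise, sudden shocks, and random changes of operating mode.
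Regime-switching jump diffusions model all three effects. Their stability
is usually verified by exhibiting a Lyapunov function. A converse theorem
guarantees that such a function exists, and bounds on its derivatives
allow it to be used for nearby systems.

For diffusions, the converse theorem for exponential $p$-stability is
\cite[Theorem 5.12]{K}. It rests on the function
\begin{equation}\label{classical}
x\mapsto\int_0^T E|X^x(t)|^p\,dt,
\end{equation}
and the difficulty is to differentiate this function twice. Stability
under switching is studied in \cite{KZY}, and under both switching and
jumps in \cite{CWZZ,YX}. Yang and Yin \cite{YY} treat several modes of
stability for jump diffusions whose switching rates $Q(x)$ depend on the
state. We take their main result to be the converse theorem
\cite[Theorem 5.7]{YY}. They use \eqref{classical}, after six preliminary
results on moments and on smooth dependence on the initial data. That
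argument invokes \cite[Lemma 4.3]{YZ}, in whose proof Nguyen, Yin, and Zhu
\cite{NYZ} later found an error. They showed that mean-square
differentiability can fail for state-dependent switching, and they proved
substitutes for models without jumps in $X$. We know of no later proof of
the converse theorem for the model of \cite{YY}.

This paper proves the converse theorem without any theory of smooth
dependence. The conclusion concerns a neighborhood of the origin, so we
pass to the linearized system, which inherits stability by Fatou's lemma.
Its solution is $\Phi(t)x$ for a random matrix $\Phi(t)$. For large $T$ we
take
\begin{equation}\label{V}
V(x,i)=\int_0^T E_i\Big[\Big(\int_0^t|\Phi(s)x|^q\,ds\Big)^{p/q}\Big]dt,
\qquad q=\max\{p,2\},
\end{equation}
where $i$ is the initial regime. Smoothness follows by differentiating
under the integral, the Lyapunov inequality from concavity, and all the
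other bounds from homogeneity. The inner integral matters when $p<2$. A
jump can make $\Phi(t)$ singular, and then \eqref{classical} need not be
differentiable (Example \ref{ex2}), whereas
$\int_0^t\Phi^\top\Phi\,ds$ stays positive definite.

The result is Theorem \ref{main}. It assumes Lipschitz coefficients that
are differentiable at $0$. The second derivatives and the nonvanishing of
the diffusion coefficient required in \cite{YY} are not needed. On the
other hand, the printed statement of \cite[Theorem 5.7]{YY} needs two
corrections.
\begin{enumerate}
\item It assumes only that $Q$ is bounded and measurable. In that
generality it is false, even if $Q$ is continuous away from $0$
(Example \ref{ex1}). We add continuity of $Q$ at the single point $0$.
This holds for Markovian switching and for the continuous rates used in
\cite{NYZ}.
\item It asserts that $V$ is $C^2$ on all of $\R^r$, although its proof
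claims this only for $x\ne0$. A nonnegative $C^2$ function vanishing at
$0$ is $O(|x|^2)$, so smoothness at $0$ is impossible for $p<2$. We obtain
it for every $p\ge2$.
\end{enumerate}

Several ingredients are borrowed. Passing from a system to its
linearization and back is classical for ordinary differential equations
\cite[Chapter 4]{Khalil}. Homogeneous Lyapunov functions and stability in
the first approximation appear in \cite[Chapters 6 and 7]{K}; see also
\cite{KZY}. Comparing two systems until their regimes first disagree is a
device used in \cite{NYZ,XZ}. The matrix $\int\Phi^\top\Phi\,ds$ is the
usual Gramian of linear systems theory. We have not seen its fractional
power used as in \eqref{V}.

Section 2 describes the model. Section 3 gives short proofs of the direct
stability results; only the estimate \eqref{blocks} is needed for the
converse theorem, which is proved in Section 4. Section 5 contains the two
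examples, and Section 6 comments on the scope of the result.

\section{Formulation}

Let $\M=\{1,\dots,m\}$, and write $|\cdot|$ for the Euclidean norm of a
vector or matrix. The letter $K$ denotes constants that may change from
line to line. The process $(X(t),\alpha(t))\in\R^r\times\M$ starts at
$(x,i)$ and satisfies
\begin{equation}\label{sde}
dX(t)=b(X(t),\alpha(t))\,dt+\sigma(X(t),\alpha(t))\,dw(t)
+\int_\Gamma g(X(t-),\alpha(t-),\gamma)\,N(dt,d\gamma).
\end{equation}
Here $w$ is a $d$-dimensional Brownian motion, and $N$ is a Poisson
measure of intensity $\lambda\,dt\,\nu(d\gamma)$, with $\lambda<\infty$
and $\nu$ a probability measure on $\Gamma$. The coefficients are
measurable. We write $X^{x,i}$ to display the initial data.

The switching rates form a Borel measurable generator matrix
$Q(x)=(q_{jl}(x))$ with entries bounded by a constant $H$. For $j\ne l$,
let $N_{jl}$ be a Poisson measure on $[0,\infty)\times[0,H]$ with Lebesgue
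intensity. All the noises are independent. When $\alpha(t-)=j$,
\begin{equation}\label{switch}
\alpha\text{ moves to }l\text{ at time }t
\iff N_{jl}\text{ has an atom }(t,z)\text{ with }z<q_{jl}(X(t-)).
\end{equation}
This is the usual Poisson representation, in the form used in \cite{NYZ},
and it gives the same law as the one in \cite{YY}. The generator is
\begin{align*}
\G f(x,i)={}&b(x,i)^\top\nabla f(x,i)
+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(x,i)\nabla^2f(x,i)\big)
+\sum_{j\in\M}q_{ij}(x)f(x,j)\\
&+\lambda\int_\Gamma\big[f(x+g(x,i,\gamma),i)-f(x,i)\big]\nu(d\gamma).
\end{align*}
Let $\mathcal C$ be the class of continuous functions
$f:\R^r\times\M\to[0,\infty)$ that vanish at $x=0$ and are $C^2$ for
$x\ne0$. We use three assumptions.
\begin{itemize}
\item[(H1)] The functions $b(\cdot,i)$, $\sigma(\cdot,i)$, and
$g(\cdot,i,\gamma)$ vanish at $0$ and are Lipschitz, with a constant $K_0$
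independent of $i$ and $\gamma$.
\item[(H2)] For each $i$ and $\gamma$, these functions are differentiable
at $0$.
\item[(H3)] $Q$ is continuous at $0$.
\end{itemize}
The hypotheses of \cite[Theorem 5.7]{YY} imply (H1) and (H2). Condition
(H3) is part of assumption (A4) in \cite{YY}, but is not imposed in that
theorem.

A bounded time interval contains finitely many Poisson atoms. Under (H1),
equation \eqref{sde} is an It\^o equation with Lipschitz coefficients
between these atoms. Hence \eqref{sde}--\eqref{switch} has a unique global
solution, which is a right-continuous strong Markov process. Also,
$\G f(x,i)$ is defined for $f\in\mathcal C$ and $x\neq0$. The process is
allowed to jump to the origin.

\begin{defn}{\rm
Let $p>0$. The origin is {\em exponentially $p$-stable} if there are
$C,\kappa>0$ such that
\begin{equation}\label{stable}
E|X^{x,i}(t)|^p\le Ce^{-\kappa t}|x|^p\quad\text{for all }x,\ i,\ t\ge0.
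\end{equation}
It is {\em stable in probability} if
$P\{\sup_t|X^{x,i}(t)|>\delta\}\to0$ as $x\to0$, for all $i$ and
$\delta>0$. It is {\em asymptotically stable in the large} if, in
addition, $X^{x,i}(t)\to0$ a.s.\ for all $(x,i)$.}
\end{defn}

We use the following standard consequence of the H\"older, Burkholder, and
Kunita inequalities \cite[Section 4.4]{A}. Suppose that $Z(0)=0$ and
$dZ=\beta\,dt+\xi\,dw+\int_\Gamma\eta\,N(dt,d\gamma)$, with predictable
integrands. For $a\ge2$ and $t\le T$,
\begin{equation}\label{bdg}
E\sup_{s\le t}|Z(s)|^a\le K_{a,T}\,E\int_0^t
\Big(|\beta|^a+|\xi|^a+\int_\Gamma|\eta|^a\,d\nu\Big)ds.
\end{equation}

\begin{lem}\label{mom}
Assume {\rm(H1)}, and let $a,T>0$. Then
\[
E\sup_{s\le T}|X^{x,i}(s)|^a\le K|x|^a,\qquad
E\sup_{s\le t}|X^{x,i}(s)-x|^2\le Kt|x|^2\quad(t\le T),
\]
where $K$ depends only on $a,T,K_0,\lambda$, and the dimensions.
\end{lem}

\pf The coefficients are bounded at $y$ by $K_0|y|$. For $a\ge2$, apply
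\eqref{bdg} to $X-x$, stopped when $|X|$ first exceeds $n$. Gronwall's
inequality and $n\to\infty$ give the first bound, and Jensen's inequality
extends it to $a<2$. The second bound follows from the first and
\eqref{bdg}. \qed

\section{Exponential $p$-stability}

The first result is \cite[Theorem 4.4]{YY}; for $p\ge2$ see also
\cite[Theorem 3.5]{CWZZ}. As in \cite{YY}, we divide time into unit
intervals. The Markov property then handles all $p>0$ at once.

\begin{thm}\label{as}
Assume {\rm(H1)} and \eqref{stable}. Then
\begin{equation}\label{blocks}
E\sup_{n\le t\le n+1}|X^{x,i}(t)|^p\le Ke^{-\kappa n}|x|^p,
\qquad n=0,1,\dots,
\end{equation}
and $\limsup_{t\to\infty}t^{-1}\ln|X^{x,i}(t)|\le-\kappa/p$ a.s.
\end{thm}

\pf By the Markov property and Lemma \ref{mom}, the left side of
\eqref{blocks} is at most $KE|X(n)|^p$. This proves \eqref{blocks}. For
each $k<\kappa$, the series $\sum_ne^{kn}\sup_{[n,n+1]}|X|^p$ therefore
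has finite mean, so its terms are bounded a.s. Let $k\uparrow\kappa$. \qed

The next result gives the criteria of \cite[Theorems 4.2 and 3.3]{YY},
with the hypotheses imposed on the whole space, as the proofs there
require. It uses the classical supermartingale argument
\cite[Chapter 5]{K}. We need it only in Example \ref{ex1}.

\begin{thm}\label{direct}
Assume {\rm(H1)}. Let $U\in\mathcal C$ and $k\ge0$ satisfy $\G U\le-kU$
for all $x\ne0$.
\begin{itemize}
\item[{\rm(i)}] If $k>0$ and $c_1|x|^p\le U(x,i)\le c_2|x|^p$ everywhere,
with $c_1,c_2>0$, then the origin is exponentially $p$-stable.
\item[{\rm(ii)}] Suppose that $U>0$ for $x\ne0$, that $U\to\infty$ as
$|x|\to\infty$, and that every solution a.s.\ leaves every annulus
$\{1/n<|x|<n\}$. Then the origin is asymptotically stable in the large.
\end{itemize}
\end{thm}

\pf Let $\tau_n$ be the exit time from $\{1/n<|y|<n\}$. Dynkin's formula
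up to $\tau_n$ gives
$E[U(X(t),\alpha(t));\,t<\tau_n]\le e^{-kt}U(x,i)$. By Lemma \ref{mom} and
the strong Markov property,
\[
P\{\tau_n\le t,\ |X(t)|>\delta\}\le K|x|^2n^{-2}+K(n\delta)^{-2}
\qquad(\delta>0).
\]
Thus $X(t)=0$ a.s.\ on $\bigcap_n\{\tau_n\le t\}$, and monotone
convergence gives $EU(X(t),\alpha(t))\le e^{-kt}U(x,i)$. This proves (i).

It also shows that $U(X,\alpha)$ is a nonnegative supermartingale. In case
(ii), therefore,
\[
P\{\sup_t|X(t)|>\delta\}\le U(x,i)\big/\inf\{U(y,j):|y|\ge\delta,\ j\in\M\}.
\]
So the origin is stable in probability and almost all paths are bounded. A
bounded path that leaves every annulus enters every ball about $0$. The
strong Markov property at these entrance times, together with stability in
probability, gives $X(t)\to0$ a.s. \qed

\section{Linearization and the Converse Theorem}

Assume (H1)--(H3) throughout this section. For $\e>0$, put
\[
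b_\e(x,i)=\frac{b(\e x,i)}\e,\quad
\sigma_\e(x,i)=\frac{\sigma(\e x,i)}\e,\quad
g_\e(x,i,\gamma)=\frac{g(\e x,i,\gamma)}\e,\quad Q_\e(x)=Q(\e x).
\]
By (H2) and (H3), as $\e\to0$,
\begin{equation}\label{conv}
(b_\e,\sigma_\e,g_\e,Q_\e)\to(b_0,\sigma_0,g_0,Q_0)
\quad\text{locally uniformly in $x$, for each $i$ and $\gamma$}.
\end{equation}
Here $b_0,\sigma_0,g_0$ are linear in $x$, and $Q_0=Q(0)$ is constant. For
every $\e\ge0$, the coefficients satisfy (H1) with the same $K_0$.

Let $\G_\e$ be the corresponding generator, and let $(X_\e,\alpha_\e)$ be
the solution starting at $(x,i)$, driven by the same noises for all $\e$.
For $\e>0$ we have $X_\e=\e^{-1}X^{\e x,i}$. We call the system with
$\e=0$ the {\em linearized system} and write $Y=X_0$. The chain $\alpha_0$
does not depend on $x$. Hence $Y(t)=\Phi(t)x$, where the columns of $\Phi$
are the solutions starting at the standard basis vectors in regime $i$.

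\begin{lem}\label{lin}
Under {\rm(H1)--(H3)}, if \eqref{stable} holds for $X$, then it holds for
$Y$.
\end{lem}

\pf Fix $x,i,t$. Let $\zeta=\inf\{s:\alpha_\e(s)\ne\alpha_0(s)\}$ and
$\omega_\e=\sup_{|y|\le\sqrt\e}|Q(y)-Q(0)|$. Suppose that $\zeta\le t$ and
$\sup_{s\le t}|X_\e(s)|\le\e^{-1/2}$. By \eqref{switch}, some $N_{jl}$
then has an atom $(s,z)$ with $s\le t$ and $|z-q_{jl}(0)|\le\omega_\e$.
Lemma \ref{mom} and (H3) therefore give
\[
P\{\zeta\le t\}\le K\e|x|^2+2m^2t\,\omega_\e\to0.
\]
Next, put $Z(s)=(X_\e-Y)(s\wedge\zeta)$ and
\[
\delta_\e(y)=\max_{j\in\M}\Big(|b_\e-b_0|^2+|\sigma_\e-\sigma_0|^2
+\int_\Gamma|g_\e-g_0|^2\,d\nu\Big)(y,j).
\]
We have $\delta_\e(y)\le K|y|^2$ by (H1), and $\delta_\e(y)\to0$ by
\eqref{conv} and bounded convergence. Since $\alpha_\e(s-)=\alpha_0(s-)$
for $s\le\zeta$, \eqref{bdg} and the Lipschitz bound yield
\[
E|Z(s)|^2\le K\int_0^sE|Z(u)|^2\,du+K\,E\int_0^t\delta_\e(Y(u))\,du,
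\qquad s\le t,
\]
with $K$ independent of $\e$. By Gronwall's inequality and dominated
convergence, $E|Z(t)|^2\to0$. Thus $X_\e(t)\to Y(t)$ in probability, and
Fatou's lemma gives
\[
E|Y(t)|^p\le\liminf_{\e\to0}\e^{-p}E|X^{\e x,i}(t)|^p
\le Ce^{-\kappa t}|x|^p.
\]
\qed

Now put
\[
q=\max\{p,2\},\qquad\theta=p/q\in(0,1],\qquad
J_t=\int_0^t|\Phi(s)x|^q\,ds.
\]
The function \eqref{V} is $V(x,i)=\int_0^TE[J_t^\theta]\,dt$. It is finite
by Lemma \ref{mom} and homogeneous of degree $p$. It is positive for
$x\ne0$, because $\Phi(s)x\to x$ as $s\downarrow0$.

\begin{lem}\label{smooth}
For every $T>0$, the function $V$ belongs to $\mathcal C$. If $p\ge2$,
then $V(\cdot,i)\in C^2(\R^r)$.
\end{lem}

\pf By Lemma \ref{mom}, $\Phi^*=\sup_{s\le T}|\Phi(s)|$ has moments of
all orders. If $p\ge2$, then $\theta=1$ and $|\cdot|^p\in C^2(\R^r)$, so
we may differentiate twice under the integrals.

Let $p<2$. Then $J_t=x^\top M_tx$, where
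$M_t=\int_0^t\Phi^\top\Phi\,ds$. Put
$\tau=1\wedge\inf\{s:|\Phi(s)-I|\ge1/2\}$, so that
\[
J_t\ge\tfrac14(t\wedge\tau)|x|^2.
\]
The second bound of Lemma \ref{mom} gives $P\{\tau\le s\}\le Ks$. Hence
$E\tau^{-a}<\infty$ for every $a<1$. For $x\ne0$ and $t>0$,
\[
\nabla J_t^\theta=2\theta J_t^{\theta-1}M_tx,\qquad
\nabla^2J_t^\theta=2\theta J_t^{\theta-1}M_t
+4\theta(\theta-1)J_t^{\theta-2}(M_tx)(M_tx)^\top.
\]
Moreover, $|M_tx|^2\le|M_t|J_t$ and $|M_t|\le T(\Phi^*)^2$ for $t\le T$.
On any compact subset of $\R^r\setminus\{0\}$, the function $J_t^\theta$
and both derivatives are therefore bounded by
\[
K(\Phi^*)^2\big(t^{\theta-1}+\tau^{\theta-1}\big).
\]
Since $0<1-\theta<1$, H\"older's inequality shows that this bound is
integrable on $[0,T]\times\Omega$. By dominated convergence, $V$ is $C^2$
for $x\ne0$. Homogeneity gives continuity at $0$. \qed

\begin{lem}\label{decay}
Suppose that the linearized system is exponentially $p$-stable. If $T$ is
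large enough, then $\G_0V(x,i)\le-1$ for all $|x|=1$ and $i\in\M$.
\end{lem}

\pf Let $|x|=1$. Subadditivity of $u\mapsto u^\theta$ and \eqref{blocks},
applied to $Y$, give
\[
E[J_\infty^\theta]\le\sum_{n\ge0}E\sup_{n\le s\le n+1}|Y(s)|^p\le A,
\]
where $A<\infty$ does not depend on $x$, $i$, or $T$. In particular
$0<J_\infty<\infty$ a.s. The map $u\mapsto u^{1-1/\theta}$ is convex and
nonincreasing, so Jensen's inequality gives
$E[J_\infty^{\theta-1}]\ge A^{1-1/\theta}$.

For $h>0$, concavity of $u\mapsto u^\theta$ yields
\[
(J_{t+h}-J_h)^\theta\le J_{t+h}^\theta-\theta J_hJ_{t+h}^{\theta-1}
\le J_{t+h}^\theta-\theta J_hJ_\infty^{\theta-1}.
\]
By the Markov property, it follows that
\[
EV(Y(h),\alpha_0(h))=\int_0^TE\big[(J_{t+h}-J_h)^\theta\big]dt
\le V(x,i)+hA-\theta T\,E\big[J_hJ_\infty^{\theta-1}\big].
\]
As $h\downarrow0$, we have $J_h/h\to1$ a.s. Fatou's lemma now gives
\begin{equation}\label{dini}
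\limsup_{h\downarrow0}\frac{EV(Y(h),\alpha_0(h))-V(x,i)}h
\le A-\theta TA^{1-1/\theta}\le-1,
\end{equation}
provided that $T\ge\theta^{-1}(A+1)A^{1/\theta-1}$.

It remains to pass from \eqref{dini} to the generator. For $n\ge2$, choose
$\chi_n\in C_c^\infty(\R^r\setminus\{0\})$ with $0\le\chi_n\le1$ and
$\chi_n=1$ on $\{1/n\le|y|\le n\}$. The function $\G_0(\chi_nV)$ is
bounded and continuous. By Dynkin's formula, its value at $(x,i)$ is the
limit of the difference quotient in \eqref{dini} with $\chi_nV$ in place
of $V$. Since $\chi_nV\le V$, with equality near $x$, this value is at
most $-1$. It differs from $\G_0V(x,i)$ only in the jump integral, and the
difference tends to $0$ as $n\to\infty$ by bounded convergence. \qed

\begin{thm}\label{main}
Let $p>0$, assume {\rm(H1)--(H3)}, and suppose that the origin is
exponentially $p$-stable. Then there are a function $V\in\mathcal C$, a
neighborhood $D$ of $0$, and positive constants $k_1,\dots,k_5$ such that,
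for all $i\in\M$ and $1\le j,l\le r$,
\begin{align}
&k_1|x|^p\le V(x,i)\le k_2|x|^p,&&x\in\R^r,\label{c1}\\
&\G V(x,i)\le-k_3|x|^p,&&x\in D\setminus\{0\},\label{c2}\\
&\Big|\frac{\partial V}{\partial x_j}(x,i)\Big|\le k_4|x|^{p-1},\qquad
\Big|\frac{\partial^2V}{\partial x_j\partial x_l}(x,i)\Big|
\le k_5|x|^{p-2},&&x\ne0.\label{c3}
\end{align}
If $p\ge2$, then also $V(\cdot,i)\in C^2(\R^r)$.
\end{thm}

\pf By Lemma \ref{lin}, the linearized system is exponentially
$p$-stable. Take $V$ from \eqref{V}, with $T$ as in Lemma \ref{decay}.
Lemma \ref{smooth} gives its regularity. The functions $V$, $\nabla V$,
and $\nabla^2V$ are homogeneous of degrees $p$, $p-1$, and $p-2$. They are
continuous on the unit sphere, where $V$ is positive. This proves
\eqref{c1} and \eqref{c3}.

Homogeneity also gives
\[
\G V(\e y,i)=\e^p\,\G_\e V(y,i),\qquad |y|=1,\quad\e>0.
\]
By \eqref{conv}, $\G_\e V\to\G_0V$ uniformly on the unit sphere. For the
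jump term, this follows from uniform continuity of $V$ on the ball of
radius $1+K_0$ and bounded convergence in $\gamma$. Hence there is
$\e_0>0$ such that $\G_\e V\le-1/2$ on the unit sphere for all $\e<\e_0$.
This is \eqref{c2}, with $k_3=1/2$ and $D=\{|x|<\e_0\}$. \qed

\section{Examples}

Both examples satisfy every hypothesis of \cite[Theorem 5.7]{YY}. The
first shows that (H3) cannot be omitted. The second explains why we use
\eqref{V} instead of \eqref{classical}.

\begin{exm}\label{ex1}{\rm
Take $r=d=1$, $\M=\{1,2\}$, $p=2$, and
\[
b(x,1)=-x,\quad b(x,2)=x,\quad
\sigma(x,i)=\sigma(x)=\frac{x^2}{1+x^2},\quad g=0,\quad q_{12}=0.
\]
Write $Lf=xf'+\frac12\sigma^2f''$. For $x\ne0$, let $h(x)=x\sin(1/x)$ and
$u(x)=x^2e^{3h(x)}$, and put $u(0)=0$. Then
$e^{-3}x^2\le u\le e^3x^2$. We have $xh'=h-\cos(1/x)$ and
\[
xu'=(2+3xh')u,\qquad
u''=e^{3h}\big(2+12xh'+9(xh')^2-3x^{-1}\sin(1/x)\big).
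\]
Since $|xh'|\le2$ and $\sigma^2(1+|x|^{-1})\le Kx^2$, it follows that
$|Lu|\le Kx^2$. Thus the rate
\[
q_{21}(x)=\frac{\big(Lu(x)+u(x)/2\big)^+}{u(x)-e^{-4}x^2}\quad(x\ne0),
\qquad q_{21}(0)=0,
\]
is bounded, and it is continuous away from $0$.

Put $U(x,1)=e^{-4}x^2$ and $U(x,2)=u(x)$. For $x\ne0$,
\[
\G U(x,1)=e^{-4}(\sigma^2-2x^2)\le-\tfrac12U(x,1),\qquad
\G U(x,2)=Lu-(Lu+u/2)^+\le-\tfrac12U(x,2).
\]
By Theorem \ref{direct}(i), the origin is exponentially $2$-stable.

At $x_n=1/(2\pi n)$ we have $xu'=-u$ and $u''=-1$, so $q_{21}(x_n)=0$.
Suppose that some $V$, of class $C^2$ away from $0$, satisfies
\eqref{c1}--\eqref{c3} near $0$. Let $v=V(\cdot,2)$. For large $n$ we have
$Lv(x_n)\le-k_3x_n^2$, and $|v''|\le k_5$ near $0$. Hence
\[
v'(x_n)\le-k_3x_n+\tfrac12k_5x_n^3.
\]
Since $x_n-x_{n+1}\le2\pi x_n^2$, the bound on $v''$ gives
$v'\le-k_3x_n+O(x_n^2)<0$ on $[x_{n+1},x_n]$ for all large $n$. So $v$ is
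decreasing on an interval $(0,\delta)$. This contradicts \eqref{c1}, which
gives $v>0$ there and $v(0+)=0$. No such $V$ exists.}
\end{exm}

\begin{exm}\label{ex2}{\rm
Take $r=2$, $d=m=\lambda=p=1$, and
\[
b(x)=-x,\qquad\sigma(x)=x,\qquad g(x,\gamma)=(0,-x_2)^\top.
\]
The solution is $e^{w(t)-3t/2}x$ before the first jump and
$e^{w(t)-3t/2}(x_1,0)^\top$ afterwards. Therefore
\[
E|X^x(t)|=e^{-2t}|x|+(e^{-t}-e^{-2t})|x_1|\le e^{-t}|x|.
\]
The origin is exponentially $1$-stable, and Theorem \ref{main} applies.
However, \eqref{classical} equals $c_1|x|+c_2|x_1|$ with $c_1,c_2>0$,
which is not differentiable on the line $x_1=0$. Jumps of this kind are
allowed in \cite{YY}; they are excluded by \cite[Assumption 2.4]{CWZZ}.}
\end{exm}

\section{Further Remarks}

The proof of Theorem \ref{main} uses \eqref{stable} only for small initial
states. The function $V$ depends only on the linearization. It therefore
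serves for every system satisfying (H1)--(H3) with that linearization,
although $D$ may change.

The set $D$ is a neighborhood supplied by the proof, which is how we read
the statement of \cite[Theorem 5.7]{YY}. We do not claim \eqref{c2} on a
prescribed set or on all of $\R^r$. The assertions of \cite{YY} on smooth
dependence are neither used nor reproved, and stability in distribution is
not treated. Natural next questions are whether \eqref{V} works for jumps
of infinite intensity, and which discontinuities of $Q$ at the origin
still permit a converse theorem.

\end{document}
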